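# GLOBAL SUM ON SYMMETRIC NETWORKS CAN EXCEED THE DIAMETER BY A CONSTANT FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Faber conjectured that on a vertex transitive network of diameter $D$, all processors can learn the sum of their values in $D$ steps using short messages. We show that this fails even asymptotically. For each $\varepsilon>0$ there are directed Cayley graphs of arbitrarily large diameter, with degree bounded in terms of $\varepsilon$, on which the exact sum needs more than $(5/4-\varepsilon)D$ steps. There are undirected Cayley graphs of bounded degree and arbitrarily large diameter on which it needs more than $(1+c)D$ steps, where $c>0$ is a small absolute constant. Both bounds allow unlimited memory, nonlinear processing, and messages whose length is a small fixed power of the number of processors. In contrast, $D+o(D)$ steps suffice on abelian Cayley graphs of bounded degree.*

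A network is a strongly connected directed graph with $n$ vertices (processors), diameter $D$ and maximum in-degree $d$. It is undirected if the reverse of each edge is also an edge. Every processor knows the graph and holds one input. In one step it may send a different message along each outgoing edge, and it never forgets what it has received. The task, *global sum*, is complete when every processor knows the exact sum of the inputs.

Faber [1] asked for the least number of steps $s$ when a message is about as long as the sum itself. Collecting the sum at one vertex and broadcasting it shows that $D\le s\le 2D$. He proved that $s=D$ for weakly distance regular graphs and for graphs of diameter 2, and he conjectured equality for all vertex transitive graphs. The maximum of the inputs can always be found in $D$ steps, so the issue is the cost of counting each input exactly once. A loss of a few steps, or a need for somewhat longer messages, would leave the substance of the conjecture intact. We therefore study the following weaker assertion.

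**Problem A.** *Do $D+o(D)$ steps suffice for global sum on vertex transitive graphs, at least when the degree is bounded and a message may contain $n^{o(1)}$ numbers?*

An algorithm has *width* $B$ if every message consists of $B$ words. We allow two meanings of "word".

* Inputs and words are integers in $\{0,\dots,M-1\}$ for some $M\ge2$, and messages are arbitrary functions of what the sender knows.
* Inputs and words are real numbers, and messages are continuous functions of what the sender knows.

Let $s_B$ be the least number of steps at width $B$. Our lower bounds hold in both models and for every $M$. Faber's allowance of $O(\log nM)$ bits fits within width $O(\log n)$.

The answer to Problem A is no. Theorem 2 gives the factor $5/4-\varepsilon$ for directed graphs, which is the setting of [1]. Theorem 4 gives a factor $1+c$ for undirected graphs by a different construction. Corollary 5 applies these to Faber's matrix factorization problem. Corollary 7 shows that the answer is yes for abelian Cayley graphs of bounded degree.

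The closest earlier lower bound is that of Hendrickx, Jungers, Olshevsky and Vankeerberghen [2]. They found a ten-vertex graph of diameter 2 on which linear iterations without memory need three steps. With memory and separate messages on the edges, that graph needs only two [1; Corollary 7]. In network coding, Ramamoorthy and Langberg [3] showed that joining every source to every receiver does not ensure that the sum can be delivered. Tripathy and Ramamoorthy [4] bounded the capacity of specially built acyclic networks by recovering partial sums from bottleneck edges and computing a rank. Recent work on the same operation under the name all-reduce [5, 6] is mainly about throughput. We know of no earlier bound exceeding $D$ by a constant factor on vertex transitive graphs of unbounded diameter.

Our counting tool combines the partial sums of [4] with Razborov's comparison of rank and rectangle covers [7], which Gál [8] applied to span programs. The main work is to produce a bottleneck in a graph that looks the same from every vertex, and to make it survive all detours of length proportional to $D$.

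Fix a number of steps $T$. A *timed walk* is a sequence $(v_0,0),\dots,(v_T,T)$ in which each $v_\tau$ equals $v_{\tau-1}$ or is an out-neighbor of it. Given a set $S$ of sources, a set $R$ of receivers and a pair $z=(v,\tau)$, put
$$S(z)=\{a\in S:\operatorname{dist}(a,v)\le\tau\},\qquad R(z)=\{b\in R:\operatorname{dist}(v,b)\le T-\tau\}.$$

**Lemma 1.** *Let $U_b$, $b\in R$, be subsets of $S$ whose indicator vectors span $\mathbb R^S$. Let $C$ be a set of pairs that meets every timed walk from a source $a$ to a receiver $b$ with $a\in U_b$. Let $\rho(z)$ be the number of distinct sets $U_b\cap S(z)$ with $b\in R(z)$. If $s_B\le T$, then*
$$|S|\le(1+dBT)\sum_{z\in C}\rho(z).$$

**Proof.** The *state* at $(v,\tau)$ consists of the input of $v$ and everything $v$ receives in the first $\tau$ steps. It has at most $1+dBT$ words, and it depends only on inputs at vertices from which $v$ can be reached in at most $\tau$ steps.

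For a vector $x$ of inputs on $S$, let $x^b$ be the input that agrees with $x$ on $U_b$ and is zero at all other vertices. On input $x^b$, the state at $z$ is determined by $x$ and the set $U_b\cap S(z)$. List these states for all $z\in C$ and all $\rho(z)$ such sets, and call the list the *record* of $x$.

Suppose that $x$ and $y$ have the same record, but that the state at $(b,T)$ differs between the inputs $x^b$ and $y^b$. Whenever the state of a vertex differs at a time $\tau\ge1$, the state of that vertex or of an in-neighbor differs at time $\tau-1$. Tracing backward gives a timed walk along which all the states differ. It starts at a vertex where $x^b$ and $y^b$ differ, hence in $U_b$. So it contains some $z\in C$, and $b\in R(z)$. This contradicts the equality of the records.

Thus every receiver $b$ gives the same answer on $x^b$ and $y^b$. The vectors $x$ and $y$ have equal sums on every $U_b$, so $x=y$. The record is therefore an injective function of $|S|$ words, and it has at most $(1+dBT)\sum\rho(z)$ words. For integer words the inequality follows by counting. For real words it follows because there is no continuous injection of a Euclidean space into one of smaller dimension. ∎

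Discussion. Our examples use wreath products $A\wr\mathbb Z_L$. An element consists of a member of $A$ at each site of the cycle $\mathbb Z_L$, together with the position of a walker on the cycle. Suppose that the edges are given by a fixed list of rules, each of which moves the walker by a prescribed amount and multiplies entries on the right at prescribed offsets from it. Then the graph is a Cayley graph. The wrapped butterfly is the standard example [9]. The next graph is a butterfly with two changes: the walker may skip sites, and small extra registers restrict the available routes.

**Theorem 2.** *For each $0<\varepsilon<1/4$ there is a finite abelian group $A$ with the following property. For all sufficiently large $L$ divisible by 4, the group $A\wr\mathbb Z_L$ has a directed Cayley graph, with degree bounded in terms of $\varepsilon$ and with $L\le D\le L+1$, on which*
$$s_B>(5/4-\varepsilon)D\qquad\text{whenever } B\le n^{\varepsilon/8}.$$

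**Proof.** *A matrix with a small cover.* We use a variant of the disjointness matrix of [7]. Let $X$ be the set of $q\times q$ arrays of bits, and let $N=|X|=2^{q^2}$. For $a,b\in X$, put $\Lambda(a,b)=1$ if every row of $a$ differs from the corresponding row of $b$, and put $\Lambda(a,b)=0$ otherwise. With $J$ denoting an all-ones matrix, $\Lambda$ is the $q$-th tensor power of the matrix $J-I$ of order $2^q$. Hence it is invertible.

The zeros of $\Lambda$ are covered by $q2^q$ rectangles, each specified by a row and its common value in $a$ and $b$. The ones are covered by $(2q)^q$ rectangles, each specified by naming in every row a place where $a$ and $b$ differ and the bit of $a$ in that place. Number all these rectangles $X_e\times Y_e$, $1\le e\le\mu$. The matrix is constant on each of them, and $\mu=N^{o(1)}$ as $q\to\infty$. Let $F=\mathbb Z_{4\mu+3}$, and fix $q\ge2$ so large that
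$$9|F|^4\le N^{\varepsilon}.$$

In $F$, let $\Phi_*=\{0,2\mu+1\}$ and $\Psi_*=F\setminus(\Phi_*\cup\{1,\dots,\mu\})$. The only $u$ for which both $u$ and $u+2\mu+1$ lie outside $\Psi_*$ is $u=0$. Hence $\Phi_*-\Psi_*=F\setminus\{0\}$. Define
$$\Phi(a)=\Phi_*\cup\{e:a\in X_e\},\qquad \Psi(b)=\Psi_*\cup\{e:b\in Y_e\}.$$
Since the rectangles cover $X\times X$, all $a,b\in X$ satisfy
$$\Phi(a)-\Psi(b)=F,\qquad \Phi(a)\cap\Psi(b)=\{e:(a,b)\in X_e\times Y_e\}.\tag{1}$$
Identify $X$ with the nonzero elements of $\mathbb Z_{N+1}$, and set $\Phi(0)=\Phi(1)$ and $\Psi(0)=\Psi(1)$.

*The graph.* Let $A=\mathbb Z_{N+1}\times F$ and $L=4\lambda$. A vertex has a *digit* in $\mathbb Z_{N+1}$ and a *register* in $F$ at each of the sites $1,\dots,L$, and a position modulo $L$. To traverse an edge, do the following.

1. Advance the position by 1 or 2, stopping at a site $p$.
2. Choose $\sigma\in\mathbb Z_{N+1}$ and add it to digit $p$.
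3. Add an element of $\Phi(\sigma)$ to register $p$, and subtract an element of $\Psi(\sigma)$ from register $p-\lambda$.

This is a Cayley graph with $d\le2(N+1)|F|^2$ and $n=L|A|^L\le N^{8\lambda}$.

*The diameter.* A step changes at most one digit, so $D\ge L$. To go from position 0 to position $j$, where $0\le j<L$, stop at the even integers in $[1,j]$, then at all the integers in $(j,L]$, and then at $L+i$ for the odd $i$ in $[1,j]$. These $L$ stops visit every site once, and at most one more step reaches position $j$.

Choose the values of $\sigma$ to produce the desired digits. Register $i$ then receives a term from a stop at $i$ and a term from a stop at $i+\lambda$. These two terms affect no other register, and by (1) they can produce any desired value. So $D\le L+1$.

*Sources and receivers.* Put $k=\lfloor(1-3\varepsilon)\lambda\rfloor$ and $T=L+k$. Sources and receivers are indexed by vectors $a=(a_i)$ and $b=(b_i)$ with entries in $X$, where $2\lambda<i\le3\lambda$. All their registers are zero, and their other coordinates are as follows.

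| | position | digits $1,\dots,2\lambda$ | digit $i$ | digit $i+\lambda$ |
|---|---|---|---|---|
| source $a$ | $0$ | $0$ | $-a_i$ | $0$ |
| receiver $b$ | $2\lambda$ | $1$ | $0$ | $b_i$ |

Let $U_b$ consist of the sources $a$ with $\Lambda(a_i,b_i)=1$ for all $i$. The incidence matrix of these sets is $\Lambda^{\otimes\lambda}$, which is invertible.

Consider any timed walk from a source to a receiver. Every digit must change, so the walker stops at every site and advances by at least $4\lambda$ in total. Its total advance is congruent to $2\lambda$ modulo $4\lambda$ and is at most $2T<10\lambda$. It is therefore exactly $6\lambda$. Thus the walker stops exactly once at each of the sites $2\lambda+1,\dots,4\lambda$, in that order. It stops once or twice at each of the other sites, and twice at no more than $k$ of them.

*The bottleneck.* Let $C$ consist of the pairs $(v,\tau)$ on such walks for which $v$ has position $3\lambda$. Every such walk meets $C$. At $v$, the digits $2\lambda+1,\dots,4\lambda$ are zero. Each other digit is 0 or 1 unless the walker stops twice at its site. Allowing arbitrary registers, we obtain
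$$|C|\le(T+1)\,3^{2\lambda}N^k|F|^{4\lambda}\le(T+1)N^{(1-2\varepsilon)\lambda}.$$

Fix $z=(v,\tau)\in C$, and take any $a\in S(z)$ and $b\in R(z)$. There is a timed walk from $a$ to $b$ through $z$. For $2\lambda<i\le3\lambda$, register $i$ is touched just twice on this walk. It gains an element of $\Phi(a_i)$ by time $\tau$, and it loses an element of $\Psi(b_i)$ afterward. It begins and ends at zero, so its value at $v$ lies in $\Phi(a_i)\cap\Psi(b_i)$.

By (1), this value names a rectangle containing $(a_i,b_i)$. Hence $v$ alone determines every $\Lambda(a_i,b_i)$. Either $U_b$ contains $S(z)$ for all $b\in R(z)$, or it is disjoint from $S(z)$ for all $b\in R(z)$. So $\rho(z)=1$.

If $s_B\le T$, then Lemma 1 with $|S|=N^\lambda$ gives
$$N^{2\varepsilon\lambda}\le(1+dBT)(T+1).$$
For large $\lambda$ this is false when $B\le n^{\varepsilon/8}\le N^{\varepsilon\lambda}$. Finally, $T=\lfloor(5-3\varepsilon)\lambda\rfloor\ge(5/4-\varepsilon)(L+1)$ for large $\lambda$. ∎

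Discussion. This proof does not survive the addition of reverse edges. A walker that can step backward may revisit any site at constant cost, and a register then no longer certifies anything about the source.

To handle this, we let each entry, now called a *lamp*, be operated from two opposite points of the cycle, using generators of two different colors. Repeated use of one color stays inside a subgroup, while a change of color costs a long journey. We need a lamp whose shortest routes are forced, and whose certificates cannot be forged without many changes of color.

The forced routes are described by a layered graph $\Pi$. From now on let $X=\{0,1\}^{10}$. Cover $X\times X$ by rectangles $X_e\times Y_e$ of two kinds. There are 20 *unequal* rectangles, each specified by a place where $a$ and $b$ differ and the bit of $a$ there. The others are the singletons $\{a\}\times\{a\}$.

The graph $\Pi$ has layers $0,\dots,21$, and its edges join consecutive layers. Layer 0 consists of vertices $a^-$ and layer 21 of vertices $b^+$, for $a,b\in X$. Each rectangle $e$ has its own path through layers $8,\dots,13$, called its *trunk*. Join $a^-$ to the start of this trunk for each $a\in X_e$, and join its end to $b^+$ for each $b\in Y_e$, using paths of eight edges with new interior vertices. A *route* is a path with one vertex in each layer. There is a route from every $a^-$ to every $b^+$, and each such route uses the trunk of a rectangle containing $(a,b)$.

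**Lemma 3.** *There are a finite group $H$, subsets $\Sigma_0,\Sigma_1$ closed under inversion, an integer-valued weight on $H$, and an injection $h$ of the vertices of $\Pi$ into $H$, with these properties.*

*(a) Every element of $H$ is a product of 21 elements of $\Sigma_0\cup\Sigma_1$.*

*(b) Multiplication by an element of $\Sigma_0\cup\Sigma_1$ changes the weight by at most 1. The weight of $h(v)$ is the layer of $v$.*

*(c) Suppose that $h(a^-)\sigma_1\cdots\sigma_{21}=h(b^+)$ with $\sigma_j\in\Sigma_{\theta_j}$. Then $\theta_j\equiv j\pmod2$, and the elements $h(a^-)\sigma_1\cdots\sigma_j$ are the images of the successive vertices of a route.*

*(d) If $v$ is on the trunk of $e$ and $a\notin X_e$, then $h(a^-)^{-1}h(v)$ is not a product of 13 or fewer elements of $\langle\Sigma_0\rangle\cup\langle\Sigma_1\rangle$.*

**Proof.** *A group that counts changes of color.* The dihedral group of order 28 is generated by two involutions $r_0,r_1$, and its Cayley graph is a 28-cycle. Number its elements consecutively by $\mathbb Z_{28}$, with 0 at the identity. Let $\Gamma$ be the product of one copy of this group for each rectangle. Let $P_j\le\Gamma$ be the product of the subgroups $\langle r_{j\bmod2}\rangle$.

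An element whose coordinates all lie within distance $m$ of the identity belongs to the product of any $m+1$ consecutive groups $P_j$. In particular, $\Gamma=P_1\cdots P_{21}$.

Define $\gamma:\Pi\to\Gamma$ as follows.

* Coordinate $e$ of $\gamma(a^-)$ is 0 if $a\in X_e$, and is $-7$ otherwise.
* On the trunk of $e$, coordinate $e$ is 7 and all other coordinates are 0.
* All coordinates of $\gamma(b^+)$ are 0.

The two ends of each connecting path differ by at most 7 in every coordinate, and the path has eight edges. We can therefore extend $\gamma$ so that $\gamma(u)^{-1}\gamma(v)\in P_j$ for each edge $uv$ from layer $j-1$ to layer $j$.

*A group that forces routes.* Let $\mathbb F$ be the free group on letters $x_v$ for $v\in\Pi$, and letters $y_{j,p,k}$ for $2\le j\le21$, $p\in P_j$ and $1\le k\le63$. The length of an element of $\Gamma\times\mathbb F$ means the length of its reduced word in $\mathbb F$. Put $g_v=(\gamma(v),x_v)$.

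Let $E_j\subset P_j\times\mathbb F$ consist of the elements $(g_u^{-1}g_v)^{\pm1}$ for the edges $uv$ from layer $j-1$ to layer $j$ and, when $j\ge2$, all the elements $(p,y_{j,p,k})^{\pm1}$. Let $Z$ consist of the elements $(g_{a^-}^{-1}g_{b^+})^{\pm1}$. Let $Z'$ consist of all $\alpha\zeta\beta$, where $\zeta\in Z$ and the possibly empty products $\alpha,\beta$ together have exactly one factor from each of $E_2,\dots,E_{21}$, in any order. The set $Z'$ is finite and closed under inversion, and its elements have length at most 42.

Free groups are residually finite. So we may choose a finite quotient $F$ of $\mathbb F$, with $|F|>|Z'|$, in which all reduced words of length at most 100 remain distinct. A bar denotes the image in $\Gamma\times F$. Put
$$\Delta_1=\overline{E_1}\cup\big((P_1\times F)\setminus\overline{Z'}\big),\qquad \Delta_j=\overline{E_j}\quad(2\le j\le21).$$
Each $\Delta_j$ is closed under inversion and projects onto $P_j$. For $j=1$ the latter statement uses $|F|>|Z'|$.

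*Claim 1. Every $g\in\Gamma\times F$ is a product, in some order, of one element from each $\Delta_j$.*

If $g\in\overline Z$, use a route or its reverse. Suppose that $g\notin\overline Z$. Write its $\Gamma$ coordinate as $p_1\cdots p_{21}$ with $p_j\in P_j$, and put
$$Q_k=(p_2,y_{2,p_2,k})\cdots(p_{21},y_{21,p_{21},k}),\qquad1\le k\le63.$$
Then $g\overline{Q_k}^{\,-1}\in P_1\times F$. We are done unless all 63 of these elements lie in $\overline{Z'}$.

Assume that they do. Then $g$ has a preimage $\tilde g\in Z'Q_1$ of length at most 62, and the choice of $F$ gives $\tilde gQ_k^{-1}\in Z'$ for every $k$. The $Q_k$ use disjoint sets of letters, so some $Q_k$ has no letter in common with $\tilde g$. For this $k$ write
$$\tilde gQ_k^{-1}=\alpha\zeta\beta.$$
The letter $y_{j,p_j,k}$ has exponent sum $-1$ on the left. On the right it can come only from the factor in $E_j$, which must therefore be $(p_j,y_{j,p_j,k})^{-1}$. Thus the reduced word on the right has these 20 letters and the two letters of $\zeta$. The reduced word on the left ends with the 20 letters of $Q_k^{-1}$. It follows that $\alpha$ is empty and that $\beta=Q_k^{-1}$, factor by factor. Hence $\tilde g=\zeta\in Z$, a contradiction.

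*Claim 2. If a product of one element from each $\Delta_j$ equals $\bar g_{a^-}^{-1}\bar g_{b^+}$, then there is a route $v_0,\dots,v_{21}$ from $a^-$ to $b^+$ such that the factor from $\Delta_j$ stands in place $j$ and equals $\bar g_{v_{j-1}}^{-1}\bar g_{v_j}$.*

Solving for the factor from $\Delta_1$ shows that it lies in $\overline{Z'}$. It therefore lies in $\overline{E_1}$. All the factors now lift to the sets $E_j$, and by the choice of $F$ the equation holds in $\Gamma\times\mathbb F$.

Compare exponent sums. No letter $y_{j,p,k}$ can occur, since no other factor could cancel it. So there is one edge between each pair of consecutive layers. The exponent sums of the letters $x_v$, taken layer by layer, show that these edges form a route from $a^-$ to $b^+$ and are all used forward. The 21 elements $x_{v_{j-1}}^{-1}x_{v_j}$ freely generate a subgroup of $\mathbb F$, so only the natural order gives the required product. This proves the claim.

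*The lamp.* Let $H=\mathbb Z_2^{21}\times\Gamma\times F$. Call the first coordinate the *label*, and let the weight be the number of ones in the label. With $\mathbf e_j$ the unit vectors, define
$$\Sigma_\theta=(\{0\}\times P_\theta\times F)\ \cup\bigcup_{j\equiv\theta\ (\mathrm{mod}\ 2)}\{\mathbf e_j\}\times\Delta_j .$$
For $v$ in layer $j$, put $h(v)=(\mathbf e_1+\dots+\mathbf e_j,\bar g_v)$. This map is injective by the choice of $F$, and (b) is immediate.

In (c), the labels force each $\mathbf e_j$ to occur exactly once, so Claim 2 applies. In (d), coordinate $e$ of $\Gamma$ must move from $-7$ to 7, a distance of 14. An element of $\langle\Sigma_0\rangle\cup\langle\Sigma_1\rangle$ moves it by at most 1.

For an element whose label is all ones, (a) is Claim 1. For any other element, write its $\Gamma$ coordinate as $p_1\cdots p_{21}$ with $p_j\in P_j$. Choose the $j$-th factor to have $\Gamma$ coordinate $p_j$, taking it from $\{\mathbf e_j\}\times\Delta_j$ if bit $j$ of the label is 1, and from $\{0\}\times P_j\times F$ otherwise. At least one factor is of the second kind, and its $F$ coordinate can be chosen to make the product correct. ∎

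**Theorem 4.** *There are absolute constants $c,\delta>0$ and a sequence of undirected Cayley graphs of bounded degree, with $D\to\infty$, on which*
$$s_B>(1+c)D\qquad\text{whenever }B\le n^\delta.$$

**Proof.** *The graph.* Take $H$ from Lemma 3, put $N=|X|=1024$, and fix an integer $w$ with $2^w\ge(|H|N^2)^{24}$. For $K\ge2$, consider the group $H^w\wr\mathbb Z_{2K}$. Each site carries $w$ lamps with values in $H$, so there are $L=2Kw$ lamps. When the walker is at $p$, the edges are of the following kinds.

* A *move* takes the walker to $p\pm1$.
* A *switch of color 0* multiplies one lamp at site $p$ on the right by an element of $\Sigma_0$.
* A *switch of color 1* multiplies one lamp at site $p+K$ on the right by an element of $\Sigma_1$.

Loops are discarded. This is an undirected Cayley graph, and its degree is at most $2+2w|H|$ for every $K$.

*The diameter.* A walker that visits $22K$ consecutive positions has 22 opportunities, of alternating colors, to switch any given lamp. By Lemma 3(a), it can bring each lamp to any desired value using at most 21 switches. At most $K$ further moves reach any desired position. Together with Lemma 3(b), this gives
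$$21L\le D\le21L+23K=(42w+23)K.$$
Put $T=21L+24K$ and $c=1/(42w+23)$. Then $T\ge D+K\ge(1+c)D$.

*Sources and receivers.* For $a,b\in X^L$, let source $a$ have lamp values $h(a_i^-)$ and let receiver $b$ have lamp values $h(b_i^+)$. Both have position 0. Put
$$U_b=\{a:a_i\ne b_i\text{ for all }i\}.$$
The incidence matrix of these sets is $(J-I)^{\otimes L}$, which is invertible.

On a timed walk from a source to a receiver, every lamp is switched at least 21 times. Call a lamp *tight* if it is switched exactly 21 times. All but at most $24K$ lamps are tight. By Lemma 3(c), a tight lamp follows a route, and its switches alternate in color.

*The bottleneck.* Let $\|v\|$ be the total weight of the lamps of $v$. Along such a walk, the quantity $\tau-\|v_\tau\|$ rises from 0 to $24K$. It rises by 0, 1 or 2 at each step, and by 1 at each move. Let $C$ consist of the pairs $(v,\tau)$ with
$$\tau-\|v\|\in\{12K,\,12K+1\}$$
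that lie on a timed walk from some $a$ to some $b$ with $a\in U_b$. Every walk of this last kind meets $C$.

Fix $z=(v,\tau)\in C$. Any timed walk through $z$, from any source to any receiver, makes at most $12K+1$ moves before $z$ and at most $12K$ moves after it. Between two switches of different colors on the same lamp there are at least $K$ moves. This gives the following fact.

(∗) *On either side of $z$, the switches of each lamp form at most 13 runs of constant color.*

A tight lamp is therefore switched between 8 and 13 times before $z$, so at $v$ it lies on a trunk. If the walk goes from $a$ to $b$ with $a\in U_b$, this is the trunk of an unequal rectangle. Let $V$ be the set of all lamps whose value at $v$ lies on the trunk of an unequal rectangle, and write $e(i)$ for the rectangle of lamp $i\in V$. We have shown that $|V|\ge L-24K$.

These trunks have $20\cdot6=120$ vertices in all. Counting the choices of time, position, the set $V$ and the lamp values gives
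$$|C|\le(T+1)\cdot2K\cdot2^L\,120^L\,|H|^{24K}.\tag{2}$$

*The sets $U_b\cap S(z)$.* Every $a\in S(z)$ starts a timed walk through $z$ to a receiver. By (∗) and Lemma 3(d),
$$a_i\in X_{e(i)}\qquad\text{for all }a\in S(z)\text{ and all }i\in V.\tag{3}$$
This holds whether or not lamp $i$ is tight on that walk.

For $b\in R(z)$, let $O_b$ be the set of lamps $i$ such that either $i\notin V$, or $i\in V$ and $b_i\notin Y_{e(i)}$. Choose a timed walk from a source through $z$ to $b$. If a lamp $i\in V$ is tight on this walk, it follows a route through the trunk of $e(i)$, so $b_i\in Y_{e(i)}$. Hence $|O_b|\le48K$.

For $i\notin O_b$, statement (3) shows that $a_i\ne b_i$ for every $a\in S(z)$. Therefore
$$U_b\cap S(z)=\{a\in S(z):a_i\ne b_i\text{ for all }i\in O_b\}.$$
This set is determined by $O_b$ and the entries of $b$ on $O_b$, so
$$\rho(z)\le2^LN^{48K}.\tag{4}$$

*The count.* If $s_B\le T$, then Lemma 1 together with (2) and (4) gives
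$$1024^L\le2K(T+1)(1+dBT)\,480^L\,(|H|N^2)^{24K}.$$
Since $1024/480>2$ and $L=2Kw$, the choice of $w$ yields
$$2^{Kw}\le2K(T+1)(1+dBT).$$
For large $K$ this is false when $B\le2^{Kw/2}$. As $n=2K|H|^{2Kw}\le|H|^{4Kw}$, we may take $\delta=1/(8\log_2|H|)$. ∎

Discussion. For integer words, Theorems 2 and 4 also hold for algorithms with shared randomness in which each processor is correct with probability at least $2/3$. Run $O(\log n)$ independent copies in parallel and take majorities. For each $x$, with probability at least $1/2$, every receiver $b$ then answers correctly on $x^b$. Some choice of the random bits works for at least half of all $x$, and the record is injective on those. Thus Lemma 1 holds with $|S|-1$ in place of $|S|$ and $O(B\log n)$ in place of $B$. Neither change affects the two proofs.

Faber also posed a version for matrices [1; Problem B]. With diagonal entries allowed, it is the finite-time consensus problem studied in [2].

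**Problem B.** *Find the least $m$ such that $J=W_m\cdots W_1$, where each $W_t$ is a real matrix whose entry $(v,u)$ vanishes unless $u=v$ or there is an edge from $u$ to $v$.*

**Corollary 5.** *The directed graphs of Theorem 2 have $m>(5/4-\varepsilon)D$. The undirected graphs of Theorem 4 have $m>(1+c)D$.*

**Proof.** A factorization gives an $m$-step linear algorithm of width 1 with real words. ∎

Forbidding diagonal entries only removes factorizations, so the same bounds hold in that case.

The groups in Theorem 2 are metabelian. We finish by showing that abelian groups cannot take their place when the degree is bounded. The method is the standard pipelined flooding of Topkis [10], and we include its proof for completeness.

**Theorem 6.** *Suppose that a network has $k$ vertices, at least one of which can be reached from any given vertex within $r$ steps. Then $s\le D+r+k-1$, with at most one partial sum sent along each edge at each step.*

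**Proof.** In $r$ steps, add the inputs along a shortest path forest directed toward the $k$ vertices. This leaves $k$ partial sums. At each later step, every vertex sends to all its out-neighbors the first partial sum, in a fixed order, that it knows and has not yet sent. The schedule does not depend on the inputs, so the messages need no labels.

Let $v$ be at distance $j$ from the origin of a partial sum $u$. We claim that after $t$ of these steps, $v$ has sent either $u$ or at least $t-j$ partial sums. This is trivial for $t\le j$. For the inductive step, we need only consider the case in which, after $t-1$ steps, $v$ has sent exactly $t-1-j$ partial sums and has not sent $u$. If $j=0$, then $v$ knows $u$. Otherwise its predecessor on a shortest path has already sent it either $u$ or at least $t-j$ partial sums. In each case $v$ has something new to send, which proves the claim.

Thus $v$ sends $u$ by step $j+k$, and every vertex knows $u$ by step $D-1+k$. ∎

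**Corollary 7.** *For fixed $d$, every strongly connected Cayley graph of a finite abelian group with $d$ generators satisfies $s\le D+O(D^{d/(d+1)})$. In particular, this holds for circulant graphs of degree $d$.*

**Proof.** Each element is a combination of the generators with coefficients in $\{0,\dots,D\}$. Let $\ell=\lceil D^{d/(d+1)}\rceil$, and round every coefficient up to a multiple of $\ell$. This takes at most $d\ell$ steps and leads to one of at most $(D/\ell+2)^d$ vertices. Now apply Theorem 6. ∎

**Remark.** The largest limiting value of $s/D$, over vertex transitive directed graphs with $D\to\infty$, now lies between $5/4$ and 2. We have not determined it. The degrees in our examples are large constants, and the constant $c$ in Theorem 4 is very small. The remaining question is whether symmetry guarantees any constant factor of improvement over collecting the sum at one vertex and broadcasting it.

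## REFERENCES

[1] V. Faber, "Global sum on symmetric networks," arXiv:1201.4153, 2012.

[2] J. M. Hendrickx, R. M. Jungers, A. Olshevsky and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," *Automatica* **50** (2014), 635–640; arXiv:1211.6324.

[3] A. Ramamoorthy and M. Langberg, "Communicating the sum of sources over a network," arXiv:1001.5319.

[4] A. Tripathy and A. Ramamoorthy, "Sum-networks from incidence structures: construction and capacity analysis," arXiv:1611.01887.

[5] Y. Zhou and H. Sun, "On the computation rate of All-Reduce," arXiv:2602.22482.

[6] R. Yang, "A theory of collective communications," arXiv:2612.45381.

[7] A. A. Razborov, "Applications of matrix methods to the theory of lower bounds in computational complexity," *Combinatorica* **10** (1990), 81–93.

[8] A. Gál, "A characterization of span program size and improved lower bounds for monotone span programs," *Computational Complexity* **10** (2001), 277–296.

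[9] F. Annexstein, M. Baumslag and A. L. Rosenberg, "Group action graphs and parallel architectures," *SIAM J. Comput.* **19** (1990), 544–569.

[10] D. M. Topkis, "Concurrent broadcast for information dissemination," *IEEE Trans. Software Eng.* **SE-11** (1985), 1107–1112.
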